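# Testing Clusterability of Distributions: A Distance-Based Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Ron and Rubinfeld introduced the problem of testing, from samples, whether a collection of distributions on $n$ outcomes splits into $k$ clusters of width $\beta$ or is $\varepsilon$-far from doing so. Their tester requires $\beta=O(\varepsilon/\sqrt n)$, which leaves open the case of clusters of non-vanishing width. We show that this case is governed by a threshold at $\varepsilon=\beta$. For every fixed $\varepsilon>\beta$, $\tilde O(\sqrt k\,n+k)$ samples suffice, for clusters of radius $\beta$ as well as of diameter $2\beta$. For $\varepsilon<\beta\le 1/4$, the diameter version takes $2^{\Theta(n)}$ samples. For $\varepsilon<\beta(1-\beta)$, the radius version takes $\tilde\Theta(kn)$ samples, as does estimating the distance to a collection with only $k$ distinct members. Our formulation treats the collection as a second-order distribution and measures its Wasserstein distance to a reference set.

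## 1 INTRODUCTION

Learning systems often face many sources that are known only through samples, such as annotators, users or generative models. A basic question is whether these sources fall into a few groups of similar behavior. One would like to answer it with less data than it takes to learn the groups.

Levi et al. (2013) formalized this question as *clusterability testing*. Their tester applies when the members of a cluster are within distance $O(\varepsilon/\sqrt n)$ of each other, where $n$ is the number of outcomes. On a large outcome space, the members must then be practically identical. To our knowledge, it has remained unknown how wide the clusters may be before testing loses its advantage over learning.

We phrase this problem in terms taken from uncertainty quantification. Sale et al. (2023) measure the epistemic uncertainty of a distribution over distributions by its Wasserstein distance to a *reference set*, namely the second-order Dirac measures. Enlarging this set turns their measure into the distance to clusterability. Two features of their construction have counterparts in our proofs. Their ground metric, total variation, is one minus an overlap, which is an inner product. Their measure is the value of a convex program that also appears in the proof of Lemma 3.2, where dual solutions certify distances to an unknown distribution from very few samples.

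In this paper, we obtain the following sample complexities for fixed $\beta,\varepsilon>0$.

| Clusters of | Below the threshold | Above the threshold ($\varepsilon>\beta$) |
|---|---|---|
| diameter $2\beta$ | $2^{\Theta(n)}$ for $\varepsilon<\beta\le 1/4$ | $\tilde O(\sqrt k\,n+k)$ |
| radius $\beta$ | $\tilde\Theta(kn)$ for $\varepsilon<\beta(1-\beta)$ | $\tilde O(\sqrt k\,n+k)$ |

The first row is the definition of Levi et al., and its threshold is located exactly. The threshold of the second row is located up to the factor $1-\beta$. The bound in the last column is optimal up to logarithms when $k\ge n^2$ or $k$ is polylogarithmic in $n$ (for $2\beta+\varepsilon<1$). We do not know whether it is optimal in between. Proofs are collected in the appendix.

## 2 COLLECTIONS OF DISTRIBUTIONS

Let $\mathbb P([n])$ be the set of distributions on $[n]=\{1,\dots,n\}$, with the total variation distance

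$$d(p,q)=\tfrac12\|p-q\|_1=1-\sum_{x}\min\{p(x),q(x)\}.\tag{1}$$

We call the last sum the *overlap* of $p$ and $q$. Balls may have any center in $\mathbb P([n])$. A *collection* is a list of $m$ distributions, its *members*. A tester repeatedly chooses a member, possibly adaptively, and receives one independent sample from it.

**Definition 2.1.** A collection is *$(k,\beta)$-radius-clusterable* if its members lie in $k$ balls of radius $\beta$. It is *$(k,\beta)$-diameter-clusterable* if they lie in $k$ sets of diameter at most $2\beta$. It is *$\varepsilon$-far* from such a property if obtaining the property requires moving the members by an average distance of at least $\varepsilon$.

A tester must accept clusterable collections and reject $\varepsilon$-far ones, each with probability at least $2/3$. Sample complexity refers to the worst case over collections of any size. Unless stated otherwise, constants may depend on $\beta$ and $\varepsilon$, and tildes hide factors polylogarithmic in $k$ and $n$. All lower bounds assume

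$$k_0\le k\le 2^{\sqrt n}\tag{2}$$

for a constant $k_0=k_0(\beta,\varepsilon)$. Some upper limit on $k$ is necessary, since $2^{O(n)}$ balls cover $\mathbb P([n])$.

### 2.1 Known Testers

For constant $\varepsilon$ and $\beta=O(\varepsilon/\sqrt n)$, Levi et al. (2013) test diameter-clusterability with $\tilde O(kn^{2/3})$ samples. The recent work of Canonne et al. (2026) on verifying statistical properties quotes this tester with the same restriction on the width. Diakonikolas and Kane (2016) determine the complexity for $k=1$ and $\beta=0$. Kumar et al. (2025) recover the partition into a constant number of clusters, under the promise that clusters are separated and consist of identical distributions.

### 2.2 Alternatives for Wide Clusters

For constant $\beta$, even comparing two distributions takes $\Omega(n/\log n)$ samples (Valiant and Valiant, 2011). The natural alternative is therefore to learn each inspected member and to apply a tester for explicit points in a metric space. Alon et al. (2003) give such a tester, which inspects $O(k)$ points and loses a factor of two in the diameter. This route costs $\tilde O(kn)$ samples. The results below determine when that product can be avoided.

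## 3 DISTANCE TO CLUSTERABILITY

### 3.1 Reference Sets

We identify a collection $(p_1,\dots,p_m)$ with the second-order distribution $Q=\frac1m\sum_i\delta_{p_i}$. Let $\mathcal W$ be the $1$-Wasserstein distance with ground metric $d$. We use two reference sets: the second-order distributions supported on $k$ balls of radius $\beta$, and those supported on $k$ sets of diameter at most $2\beta$. Denote the $\mathcal W$-distances from $Q$ to these sets by $U_{k,\beta}(Q)$ and $D_{k,\beta}(Q)$. The epistemic uncertainty of Sale et al. (2023) is $U_{1,0}$.

**Proposition 3.1.** *A collection is $\varepsilon$-far from radius-clusterable if and only if $U_{k,\beta}(Q)\ge\varepsilon$, and $\varepsilon$-far from diameter-clusterable if and only if $D_{k,\beta}(Q)\ge\varepsilon$. Moreover,*

$$U_{k,\beta}(Q)=\min_{c_1,\dots,c_k}\mathbb E_{p\sim Q}\Big[\big(\min_j d(p,c_j)-\beta\big)_+\Big],\tag{3}$$

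$$U_{k,2\beta}\le D_{k,\beta}\le U_{k,\beta}\le U_{k,2\beta}+\beta.\tag{4}$$

### 3.2 Pools and Proxies

Because the overlap in (1) is an inner product of unit vectors, the number of members needed to estimate (3) does not depend on $n$. The proof uses a standard covering argument for linear classes (cf. Zhang, 2002).

**Lemma 3.1.** *There is an absolute constant $C$ with the following property. Let $r\ge0$, $\zeta\in(0,1)$ and $t=\lceil Ck\zeta^{-4}\log(2k/\zeta)\rceil$. If $Q_t$ is the empirical measure of $t$ independent draws from $Q$, then $|U_{k,r}(Q_t)-U_{k,r}(Q)|\le\zeta$ with probability at least $0.99$.*

The second tool replaces an unknown distribution by a *proxy* that is at least as close, up to $\zeta$, to every distribution on a known list. This guarantee is due to Bousquet et al. (2019), who use it for hypothesis selection. We include a short proof, each round of which computes $U_{1,0}$ for a reweighting of the list.

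**Lemma 3.2.** *Let $f_1,\dots,f_l$ be known distributions, $l\ge2$, and let $\zeta,\delta\in(0,1)$. There is a deterministic map from $O(\zeta^{-4}\log^2(l/(\zeta\delta)))$ samples of an unknown $p$ to a distribution $q$ such that, with probability at least $1-\delta$,*

$$d(q,f_i)\le d(p,f_i)+\zeta\qquad\text{for all } i.$$

## 4 THE THRESHOLD

### 4.1 Above the Threshold

**Theorem 4.1.** *Let $0\le\beta<\varepsilon\le1$ and $\gamma=\varepsilon-\beta$. Both radius- and diameter-clusterability can be tested with*

$$(\sqrt k\,n+k)\cdot\mathrm{poly}(1/\gamma,\log 2k)$$

*samples, where the polynomial is universal.*

The tester estimates the size of a maximal separated subset of a random pool, while learning only $\tilde O(\sqrt k)$ of its members. To find the neighbors of a learned member $i$, it computes proxies for all other members, relative to a list consisting of $i$ and some random anchors. The proxies do not depend on which entry of the list is $i$. Hence a proxy is rarely close to $i$, unless a single ball contains many entries of the list. Few balls suffice to cover such crowded regions, so they can be set aside.

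Put $\rho=2\beta$ and $\zeta=\gamma/11$, take $t$ from Lemma 3.1, and let

$$g=\lceil\sqrt t\,\rceil,\qquad h=\frac{t}{\zeta k},\qquad H=\frac{100h}{\zeta}.$$

**Pool.** Draw $t$ members independently and uniformly, and call them $p_1,\dots,p_t$. Each has a *long sample* of size $O((n+\log t)/\zeta^2)$, with empirical distribution $\hat p_i$. Each also has an independent *short sample*, of the size required by Lemma 3.2 for $l=g+1$ and $\delta=1/(100t^2)$. All short samples are drawn. A long sample is drawn only when $\hat p_i$ is first needed, and we then say that $i$ is *read*.

**Cores.** Let $T\subseteq[t]$ and $\tau>0$. While some ball of radius $\rho+4\zeta$ contains $\hat p_i$ for at least $\tau$ remaining indices $i\in T$, delete all remaining indices in that ball. Choices follow a fixed rule that depends only on $T$ and $(\hat p_i)_{i\in T}$. The indices that are left form $\mathrm{core}_\tau(T)$.

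**Anchors and flags.** Choose a uniformly random set $F\subseteq[t]$ of size $g$ and read it. Call $i$ *active* if $i\in F$ or $i\in\mathrm{core}_H(F\cup\{i\})$. Let $q_{T,j}$ be the proxy computed from the short sample of $j$ and the list $(\hat p_i)_{i\in T}$, ordered by index. A pair $(i,j)$ with $j\ne i$ is *flagged* if $i$ is active and

$$d\big(q_{F\cup\{i\},j},\hat p_i\big)\le\rho+4\zeta .$$

Once $i$ is read, its activity and all flags $(i,j)$ are known.

**Separated set.** Join two active indices by an edge if $d(\hat p_i,\hat p_j)\le\rho+2\zeta$. Fix a uniformly random order of $[t]$, and let $I$ be the greedy maximal independent set of active indices in this order. The procedure $\mathrm{Member}(i)$ works as follows.

1. Read $i$. If it is inactive, return *no*.
2. Go through the flagged pairs $(i,j)$ in which $j$ precedes $i$, earliest $j$ first. *Examine* each pair: read $j$, and if $j$ is a neighbor of $i$ and $\mathrm{Member}(j)$ returns *yes*, return *no*.
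3. Return *yes*.

**Decision.** Run $\mathrm{Member}$ from $J=\lceil25h^2\rceil$ independent uniform starting indices. Accept if $t$ times the fraction of *yes* answers is at most $(1+\zeta)k$, and reject otherwise.

The first lemma makes the symmetry argument precise.

**Lemma 4.1.** *Fix the pool and all long and short samples. In expectation over $F$:*

*(i) at most $gt+t^2H/g$ pairs are flagged;*

*(ii) at most $\zeta t/100$ indices of $\mathrm{core}_h([t])$ are inactive.*

The second lemma bounds the work. For edges it goes back to Yoshida et al. (2009). We also need it for flagged non-edges, and adapt the path-counting proof of Dalirrooyfard et al. (2024). Mahabadi et al. (2025) prove a related bound for adjacency-matrix queries.

**Lemma 4.2.** *Suppose that every edge is flagged in both directions. Then $\mathrm{Member}$ decides membership in $I$. For each flagged pair, the expected number of starting indices whose run examines that pair is at most $1$, where the expectation is over the order.*

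### 4.2 Below the Threshold

For the radius version, crossing the threshold makes testing as expensive as learning $k$ distributions, up to logarithms.

**Theorem 4.2.** *Fix $\beta\in(0,1)$ and $0<\varepsilon<\beta(1-\beta)$, and assume (2). Testing $(k,\beta)$-radius-clusterability requires*

$$\Omega\Big(\frac{kn}{\log k\,\log n}\Big)$$

*samples, and $O(kn\log k)$ samples suffice.*

The same proof applies to the distance $U_{k,0}$ to a collection with at most $k$ distinct members.

**Corollary 4.1.** *Fix $0<\varepsilon_1<\varepsilon_2<2\varepsilon_1-\varepsilon_1^2$, and assume (2). Distinguishing $U_{k,0}(Q)\le\varepsilon_1$ from $U_{k,0}(Q)\ge\varepsilon_2$ takes $\tilde\Theta(kn)$ samples.*

The lower bound applies one construction at both levels. At the first level, it hides which cluster a member belongs to. At the second, it hides how many clusters there are. The construction uses moment matching in the manner of Valiant and Valiant (2011) and Wu and Yang (2019). For a nonnegative vector $u$, write $p_u=u/\sum_xu_x$, and let $p_u$ be uniform if $u=0$.

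**Lemma 4.3.** *Fix $a\ge1$ and $\kappa\in(0,1)$. For every large $N$ there are an integer $s_N=\Theta(N/\log N)$ and two laws $\nu_+,\nu_-$ of mean one on $\{0\}\cup[a,\Lambda]$, with $\Lambda=O(\log^2N)$, such that:*

*(i) $\nu_+(\{a\})\ge(1-\kappa)/a$, $\ \nu_+(u>0)\le1/a$ and $\nu_-(u>0)\le\kappa$.*

*(ii) For $\sigma\in\{+,-\}^N$, draw $u_x\sim\nu_{\sigma_x}$ independently, and let $\Pi_\sigma$ be the marginal law of $s_N$ independent samples from $p_u$. There are laws $\Pi_*$ and $\Pi'_\sigma$, the first not depending on $\sigma$, with*

$$\Pi_\sigma=(1-2/N)\,\Pi_*+(2/N)\,\Pi'_\sigma .$$

We also need that independent random distributions have no good common center.

**Lemma 4.4.** *For every $\kappa>0$ there is an integer $b=b(\kappa)$ with the following property. Let $\nu$ be a law of mean one on $[0,\Lambda]$ with $\nu(u>0)\le\omega$, and let $u^1,\dots,u^b\sim\nu^{\otimes n}$ be independent. With probability at least $1-(b+1)e^{-\Omega_\kappa(n/\Lambda^2)}$, no distribution has distance less than $1-\omega-3\kappa$ from all of $p_{u^1},\dots,p_{u^b}$.*

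For the diameter version the jump is larger, because a violation may be witnessed only by rare, nearly antipodal pairs. Alon et al. (2003) use this obstruction for explicit points, and we transfer it to the simplex.

**Theorem 4.3.** *Fix $0<\varepsilon<\beta\le1/4$, and assume (2). Testing $(k,\beta)$-diameter-clusterability takes $2^{\Theta(n)}$ samples.*

Finally, a nearly linear dependence on each of $n$ and $k$ is necessary on both sides of the threshold. This gives the cases of optimality stated in the introduction.

**Proposition 4.1.** *Fix $\beta,\varepsilon>0$ with $2\beta+\varepsilon<1$, and assume (2). Both testing problems require $\Omega(n/\log n+k/\log k)$ samples.*

## 5 CONCLUSION

We studied clusterability testing for clusters of constant width, phrased in terms of distances to second-order reference sets. For $\beta\le1/4$, the problem of Levi et al. needs exponentially many samples when $\varepsilon<\beta$, and only $\tilde O(\sqrt k\,n+k)$ when $\varepsilon>\beta$. For the radius version, essentially the same threshold separates testing from learning.

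Several questions remain. Above the threshold, our bounds leave a gap between $n+k$ and $\sqrt k\,n+k$. We do not cover the point $\varepsilon=\beta$, nor the window $\beta(1-\beta)\le\varepsilon\le\beta$ for the radius version. Our guarantees concern samples only, and we have not shown that the cores can be computed in polynomial time.

## A Proofs

### Proof of Proposition 3.1

Let $A\subseteq\mathbb P([n])$ be closed and nonempty. Any coupling of $Q$ with a measure supported on $A$ costs at least $\mathbb E_Q\,d(p,A)$. Moving each member to a nearest point of $A$ attains this cost and produces a collection. Minimizing over the admissible sets $A$ proves the first claim and (3).

A ball of radius $\beta$ has diameter at most $2\beta$, and a set of diameter at most $2\beta$ lies in a ball of radius $2\beta$. This gives the first two inequalities in (4). The last follows from $(z-\beta)_+\le(z-2\beta)_++\beta$. ∎

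### Proof of Lemma 3.1

Let $\phi(p)\in L^2([n]\times[0,1])$ be the indicator of $\{(x,y):y<p(x)\}$. By (1), $\|\phi(p)\|=1$ and $\langle\phi(p),\phi(q)\rangle=1-d(p,q)$.

Fix $p_1,\dots,p_t$, a center $c$ and $\xi=\zeta/400$. Start from $v=0$. While some $i$ has $|\langle\phi(c)-v,\phi(p_i)\rangle|>\xi$, add $\pm\xi\phi(p_i)$ to $v$, using the sign of this inner product. Each step lowers $\|\phi(c)-v\|^2$ by more than $\xi^2$, so there are at most $\xi^{-2}$ steps. Hence the vectors $(d(p_i,c))_{i\le t}$ have an $\ell_\infty$-cover of radius $\xi$ and size at most $(2t+1)^{\xi^{-2}}$.

The integrand of (3) takes values in $[0,1]$ and is $1$-Lipschitz in the $k$ distances with respect to $\ell_\infty$. On any $t$ points, the class of integrands therefore has a $\xi$-cover of size at most $\mathcal N=(2t+1)^{k\xi^{-2}}$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected uniform deviation between $Q_t$ and $Q$ over this class is at most

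$$2\xi+2\sqrt{2\log(2\mathcal N)/t}.$$

This is at most $\zeta/100$ for large $C$. Markov's inequality finishes the proof. ∎

### Proof of Lemma 3.2

For a probability vector $w$ on $[l]$, consider

$$\sum_iw_i\langle f_i-q,\psi_i\rangle,\qquad q\in\mathbb P([n]),\quad\psi_i\in[0,1]^n.$$

Its maximum over $\psi$ is $\sum_iw_i\,d(f_i,q)$. By the minimax theorem it has a saddle point $(q^w,\psi^w)$, with value $U_{1,0}(\sum_iw_i\delta_{f_i})$. The numbers $z_i=\langle f_i-p,\psi^w_i\rangle$ therefore satisfy

$$z_i\le d(f_i,p),\qquad\sum_iw_iz_i\ge\sum_iw_i\,d(f_i,q^w).$$

Run exponential weights on $[l]$. In a round with weights $w$, compute empirical estimates $\hat z_i$ from fresh samples, and give $i$ the gain $d(f_i,q^w)-\hat z_i\in[-1,2]$. After $O(\zeta^{-2}\log l)$ rounds, the average regret is at most $\zeta/4$ (Freund and Schapire, 1997). With $O(\zeta^{-2}\log(l/(\zeta\delta)))$ samples per round, all estimates are accurate to $\zeta/4$ with probability at least $1-\delta$.

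On this event, the $w$-weighted gain in every round is at most $\zeta/4$. Thus every $i$ has average gain at most $\zeta/2$, and the average of $d(f_i,q^w)$ over the rounds is at most $d(f_i,p)+3\zeta/4$. Output the average of the $q^w$ and use the convexity of $d$. ∎

### Proof of Lemma 4.1

Let $i$ be uniform on $[t]\setminus F$ and put $T=F\cup\{i\}$. Given $T$, the index $i$ is uniform on $T$.

(i) Fix $j$. If $(i,j)$ is flagged, then $i\in\mathrm{core}_H(T)$ and $\hat p_i$ lies in the ball of radius $\rho+4\zeta$ around $q_{T,j}$. Both the core and the ball are determined by $T$, and the ball contains fewer than $H$ indices of the core. The probability of a flag is thus at most $H/(g+1)$. Summing over $i\notin F$ and $j$ gives at most $t^2H/g$. The pairs with $i\in F$ add at most $gt$.

(ii) The computation of $\mathrm{core}_H(T)$ uses at most $(g+1)/H$ balls. Each contains fewer than $h$ indices of $\mathrm{core}_h([t])$. Hence $i$ is an inactive element of $\mathrm{core}_h([t])$ with probability at most $h/H=\zeta/100$. Indices in $F$ are always active. ∎

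### Proof of Lemma 4.2

Correctness follows by induction along the order.

Reveal the order one index at a time. Call an active index *open* until it, or a neighbor belonging to $I$, is revealed. An index joins $I$ exactly if it is open just before it is revealed. The procedure $\mathrm{Member}(v)$ directly examines a flagged pair $(v,v')$ exactly if $v$ is open just before $v'$ is revealed.

Fix a flagged pair $(i,j)$. A *chain* is a sequence $(v_0,\dots,v_l)$ with $l\ge1$, $v_0=j$, $v_1=i$, and $v_r$ adjacent to $v_{r+1}$ for $r\ge1$. At a given time, a chain is

- *complete* if, for each $r<l$, the index $v_r$ has been revealed and $v_{r+1}$ was open just before that;
- *pending* if $v_{l-1}$ is unrevealed, $v_l$ is open, and either $l=1$ or $(v_0,\dots,v_{l-1})$ is complete.

If the run from $v$ examines $(i,j)$, its stack of recursive calls gives a chain that ends in $v$ and is eventually complete. Let $X$ be the number of chains that are complete or pending. Initially $X=1$, so it suffices to show that $X$ is a supermartingale.

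Consider a pending chain, and let $\Delta$ be the number of open neighbors of $v_l$ other than $v_{l-1}$.

- If $v_{l-1}$ is revealed next, the chain becomes complete, and at most $\Delta$ of its extensions become pending. It contributes a change of at most $\Delta$.
- If $v_l$ or one of those $\Delta$ neighbors is revealed next, then $v_l$ ceases to be open. The chain contributes $-1$.
- Otherwise the chain stays pending.

The $\Delta+2$ indices named here are distinct and unrevealed, so they are equally likely to come next. The expected contribution is therefore nonpositive. New complete or pending chains arise only through the first case, which proves the claim. ∎

### Proof of Theorem 4.1

A collection with either property splits into $k$ classes of diameter at most $\rho$. By (4), a collection that is $\varepsilon$-far from either property has $U_{k,\rho}(Q)\ge\gamma$. Each of the following events has probability at least $0.99$.

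1. $|U_{k,\rho}(Q_t)-U_{k,\rho}(Q)|\le\zeta$, by Lemma 3.1.
2. $d(\hat p_i,p_i)\le\zeta$ for all $i$, by Hoeffding's inequality and a union bound over $i$ and the subsets of $[n]$.
3. $d(q_{F\cup\{i\},j},\hat p_i)\le d(p_j,\hat p_i)+\zeta$ for all $i,j$. This follows from Lemma 3.2 and a union bound, after conditioning on the pool, the long samples and $F$.
4. At most $\zeta t$ indices of $\mathrm{core}_h([t])$ are inactive, by Lemma 4.1(ii) and Markov's inequality.

Assume all four. An edge $\{i,j\}$ has $d(p_j,\hat p_i)\le\rho+3\zeta$, so $(i,j)$ is flagged, and likewise $(j,i)$. Thus Lemma 4.2 applies.

*Clusterable collections.* Two active indices from the same class are adjacent. Hence $|I|\le k$.

*Far collections.* Suppose that $|I|\le(1+2\zeta)k$. The estimates of all active indices lie in $|I|$ balls of radius $\rho+2\zeta$, because $I$ is maximal. The estimates of all indices outside $\mathrm{core}_h([t])$ lie in at most $t/h=\zeta k$ balls of radius $\rho+4\zeta$. By events 2 and 4, at most $(1+3\zeta)k$ balls of radius $\rho+5\zeta$ cover all but $\zeta t$ members of the pool.

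Assign each covered member to one ball and keep the $k$ most populated balls. This loses at most $3\zeta t$ further members. By (3),

$$U_{k,\rho}(Q_t)\le5\zeta+4\zeta .$$

Then $U_{k,\rho}(Q)\le10\zeta<\gamma$, a contradiction. Hence $|I|>(1+2\zeta)k$.

By Chebyshev's inequality, the estimate of $|I|$ errs by $\zeta k=t/h$ or more with probability at most $h^2/(4J)\le0.01$. Otherwise the decision is correct.

*Number of samples.* Apart from the anchors and the starting indices, an index is read only when a flagged pair is examined. By Lemmas 4.2 and 4.1(i), the expected number of indices read, counted on events 1–4, is at most

$$B=g+J\,(1+g+tH/g)=\sqrt k\cdot\mathrm{poly}(1/\gamma,\log2k).$$

Here we used $h=O(\zeta^{-5}\log(2k/\zeta))$. Abort if more than $100B$ indices are read. The total error probability is then at most $0.06$. The tester draws at most $100B$ long samples and $t$ short ones, which gives the stated bound. ∎

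### Proof of Lemma 4.3

Put $L=\lceil2\log_2N\rceil$, $A=a+2/\kappa$ and $\Lambda=a+4L^2/\kappa^2$. Markov's polynomial inequality states that a polynomial $P$ of degree at most $L$ satisfies $\|P'\|_\infty\le2L^2\|P\|_\infty/(\Lambda-a)$ on $[a,\Lambda]$. Hence

$$|P(a)-P(A)|\le\kappa\|P\|_\infty .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_+-\mu_-$ on $[a,\Lambda]$, of total variation norm at most $\kappa$, that represents $P\mapsto P(a)-P(A)$ on these polynomials. Taking $P=1$ shows that $\mu_+$ and $\mu_-$ have the same mass $\eta\le\kappa/2$. The probability measures

$$\tilde\nu_+=\frac{\delta_a+\mu_-}{1+\eta},\qquad\tilde\nu_-=\frac{\delta_A+\mu_+}{1+\eta}$$

have equal moments up to order $L$. Define $\nu_\pm(du)=\tilde\nu_\pm(du)/u$ on $[a,\Lambda]$, and put the remaining mass at $0$. These laws have mean one and equal moments up to order $L+1$.

(i) We have $\nu_+(\{a\})\ge1/(a(1+\eta))\ge(1-\kappa)/a$ and $\nu_+(u>0)\le1/a$. Also $\nu_-(u>0)\le1/A+\eta\le\kappa$.

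(ii) Let $s=s_N=\lfloor NL/(16e\Lambda)\rfloor$. Given $u$, draw independent counts $Y_x\sim\mathrm{Poi}(4su_x/N)$. List each $x$ exactly $Y_x$ times in uniformly random order, and continue the list with independent samples from $p_u$. The result is an i.i.d. sequence from $p_u$.

Let $G_\pm$ be the marginal law of $Y_x$ when $\sigma_x=\pm$. All Poisson means are at most $\lambda=L/(4e)$. Expand $e^{-v}v^j/j!$ in powers of $v$ and cancel the matched moments. This gives

$$\|G_+-G_-\|_1\le\sum_{r>L}\frac{(2\lambda)^r}{r!}\le\sum_{r>L}2^{-r}\le N^{-2}.$$

For every $\sigma$, the law of $Y$ therefore dominates the measure $\min(G_+,G_-)^{\otimes N}$, which has mass at least $1-1/N$.

By Hoeffding's inequality, $\sum_xu_x\ge N/2$ except with probability $e^{-N/(2\Lambda^2)}$. Given this, $\sum_xY_x<s$ has probability at most $e^{-s/4}$. For large $N$, restricting the dominated measure to $\{\sum_xY_x\ge s\}$ thus removes mass at most $1/N$. On this event, the first $s$ symbols arise from $Y$ by a random map that does not involve $\sigma$. So all $\Pi_\sigma$ dominate one measure of mass at least $1-2/N$. Its normalization is $\Pi_*$. ∎

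### Proof of Lemma 4.4

Call $x$ *atypical* if more than $(\omega+\kappa)b$ of the values $u^1_x,\dots,u^b_x$ are positive, and let

$$Z_x=\mathbf 1\{x\text{ atypical}\}\cdot\frac1b\sum_iu^i_x\in[0,\Lambda].$$

By symmetry, independence and $\mathbb E u^1_x=1$,

$$\mathbb EZ_x\le\Pr\big[\mathrm{Bin}(b-1,\omega)>(\omega+\kappa)b-1\big]\le\kappa$$

for $b$ large in terms of $\kappa$. By Hoeffding's inequality, with the stated probability we have $\sum_xZ_x\le3\kappa n/2$ and $\sum_xu^i_x\ge3n/4$ for all $i$.

Now let $c$ be any distribution. At typical $x$, bound $\min\{p_{u^i}(x),c(x)\}$ by $c(x)\mathbf 1\{u^i_x>0\}$. At atypical $x$, bound it by $p_{u^i}(x)$. The average overlap of $c$ with the $b$ distributions is then at most $(\omega+\kappa)+2\kappa$. The claim follows from (1). ∎

### Proof of Theorem 4.2

*Upper bound.* Draw the pool of Lemma 3.1 with $\zeta=\varepsilon/5$, learn every member to distance $\zeta$, and evaluate (3) on the estimates. With probability at least $0.98$, the result is within $2\zeta$ of $U_{k,\beta}(Q)$. Under (2), this uses $O(kn\log k)$ samples.

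*Construction.* Since $2\beta-\beta^2>\beta+\varepsilon$, we can fix $\theta,\kappa>0$ with

$$\theta+2\kappa\le\beta,\qquad2\theta-\theta^2-8\kappa\ge\beta+\varepsilon .$$

Let $b=b(\kappa)$, $M=\lfloor kb/\kappa\rfloor$ and $m=M^2$. Below, $o(1)$ refers to $k\to\infty$, which forces $n\to\infty$ by (2). Apply Lemma 4.3 twice:

- with $N=n$, $a=1/(1-\theta)$ and parameter $\kappa$, obtaining $\nu_\pm$ and $s_n$;
- with $N=M$, $a=1$ and parameter $\kappa/(2b)$, obtaining $\nu'_\pm$ and $s'_M$.

For each *type* $\ell\in[M]$, draw a set $S_\ell\subseteq[n]$ that contains each outcome independently with probability $1-\theta$. Draw type weights $w_1,\dots,w_M$ independently, from $\nu'_-$ in the *yes* case and from $\nu'_+$ in the *no* case. Then generate $m$ members independently. For each, draw a type $\ell\sim p_w$, draw $u_x\sim\nu_+$ for $x\in S_\ell$ and $u_x\sim\nu_-$ for $x\notin S_\ell$, and take $p_u$.

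*The yes case is clusterable.* The number of positive type weights is binomial with mean at most $k/2$. With probability $1-o(1)$, it lies between $1$ and $k$.

Consider a member of type $\ell$. By Hoeffding's inequality, except with probability $e^{-\Omega(n^{3/4}/\log^4n)}$, the following hold up to additive errors $n^{7/8}$:

- $\sum_xu_x=n$ and $|S_\ell|=n/a$;
- at least $(1-\theta)(1-\kappa)n/a$ outcomes $x\in S_\ell$ have $u_x=a$.

Both the member and the uniform distribution on $S_\ell$ give each of these outcomes mass at least $(a-o(1))/n$. Their overlap is at least $(1-\theta)(1-\kappa)-o(1)\ge1-\beta$. Since $m=2^{O(\sqrt n)}$, this holds for all members with probability $1-o(1)$. The collection is then $(k,\beta)$-radius-clusterable.

*The no case is far.* Condition on the types of all members. Members of distinct types have independent weight vectors, with i.i.d. coordinates of law $(1-\theta)\nu_++\theta\nu_-$. This law has mean one and is positive with probability at most $\omega=(1-\theta)^2+\kappa$. Apply Lemma 4.4 and a union bound over at most $m^b$ tuples. With probability $1-o(1)$, for every center $c$ the members at distance less than $1-\omega-3\kappa$ from $c$ have fewer than $b$ types.

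By Lemma 4.3(i), $\mathbb E[w_\ell\mathbf 1\{w_\ell\ne1\}]\le\kappa/2$. With probability $1-o(1)$, the weights different from $1$ thus sum to at most $\kappa M$, and all weights sum to at least $0.9M$. Any $kb$ types then have $p_w$-mass at most $3\kappa$. As $m=M^2$, the empirical distribution of the types is within $o(1)$ of $p_w$ with probability $1-o(1)$. So any $kb$ types account for at most a fraction $4\kappa$ of the members. Consequently,

$$U_{k,0}(Q)\ge1-\omega-3\kappa-4\kappa=2\theta-\theta^2-8\kappa\ge\beta+\varepsilon,\tag{5}$$

and $U_{k,\beta}(Q)\ge\varepsilon$ by (3).

*Indistinguishability.* Consider a tester that draws at most $T\le s_ns'_M/300$ samples. We simulate it from the sets $S_\ell$, whose law is the same in both cases, and from independent draws of $p_w$.

When a member is first queried, toss a coin with heads probability $2/n$. On tails, draw its first $s_n$ samples from $\Pi_*$. Request its type from $p_w$ only if the coin shows heads or the tester asks for more than $s_n$ of its samples. From then on, generate its samples from their conditional law given the type, the coin and the samples so far. By Lemma 4.3(ii), this simulation is exact, also for adaptive testers.

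The expected number of requested types is at most

$$2T/n+T/s_n\le3T/s_n\le s'_M/100 .$$

In either case, at most $s'_M$ types are requested with probability at least $0.99$. By Lemma 4.3(ii) at the level of types, the laws of the first $s'_M$ draws in the two cases are within total variation distance $2/M$. The acceptance probabilities thus differ by at most $0.02+2/M$. A correct tester needs a difference of at least $1/3-o(1)$. Hence it draws more than $s_ns'_M/300=\Omega(kn/(\log k\log n))$ samples. ∎

### Proof of Corollary 4.1

For the upper bound, use the estimator above with radius $0$ and $\zeta=(\varepsilon_2-\varepsilon_1)/5$. For the lower bound, use the construction above with $\beta=\varepsilon_1$ and $\varepsilon=\varepsilon_2-\varepsilon_1$. The yes case has $U_{k,0}\le\varepsilon_1$, and the no case has $U_{k,0}\ge\varepsilon_2$ by (5). ∎

### Proof of Theorem 4.3

*Upper bound.* The simplex has an $(\varepsilon/20)$-net of size $2^{O(n)}$. Drawing $2^{O(n)}$ members and learning each from $O(n)$ samples therefore estimates $Q$ to within $\varepsilon/3$ in $\mathcal W$, with probability at least $2/3$. As a distance to a set, $D_{k,\beta}$ is $1$-Lipschitz in $\mathcal W$.

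*Lower bound.* Let $N=\lfloor n/2\rfloor$. Choose $\kappa>0$ so small that $\lambda=4\beta/(1+2\kappa)\le1$ satisfies $\lambda(1-\kappa)/2-\beta>\varepsilon$. For $z\in\{\pm1\}^N$, define

$$p^z(x,\pm)=\frac{1\pm\lambda z_x}{2N},\qquad x\in[N].$$

Then $d(p^z,p^{z'})$ is $\lambda$ times the relative Hamming distance of $z$ and $z'$.

In the yes case, draw a list $Z$ of $\lfloor e^{\kappa^2N/2}\rfloor$ independent uniform sign vectors. Form $2^N$ members $p^z$ by drawing $z$ independently from $Z$. By Hoeffding's inequality and a union bound, all relative distances in $Z$ are at most $1/2+\kappa$ with probability $1-o(1)$. The whole collection then has diameter at most $2\beta$.

In the no case, list all $2^N$ distributions $p^z$ in random order. Take any $k$ sets of diameter at most $2\beta$, and assign each member to a nearest one. Within each class, repeatedly remove pairs at relative Hamming distance at least $1-\kappa$. Kleitman's (1966) theorem states that a subset of the cube with Hamming diameter at most $2r<N$ has at most $\sum_{i\le r}\binom Ni$ points. Each class thus retains at most a fraction $e^{-\Omega(N)}$ of the cube. By (2), all but a fraction $o(1)$ of the members are paired.

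By the triangle inequality, the distances of two paired members to their common set sum to at least $\lambda(1-\kappa)-2\beta$. Hence

$$D_{k,\beta}(Q)\ge(1-o(1))\big(\lambda(1-\kappa)/2-\beta\big)\ge\varepsilon .$$

Suppose that the tester is given the sign vector of every member it queries. In both cases, the first $T$ such vectors are within total variation distance $T^2/|Z|$ of independent uniform vectors. Thus $T=\Omega(\sqrt{|Z|})=2^{\Omega(n)}$. ∎

### Proof of Proposition 4.1

Fix $\kappa\le\beta/2$ with $1-8\kappa\ge2\beta+\varepsilon$, and let $b=b(\kappa)$. Take $\nu_\pm$ and $s_n$ from Lemma 4.3 with $N=n$ and $a=1$. By (3) and (4), a collection with $U_{k,0}\ge1-8\kappa$ is $\varepsilon$-far from both properties. All statements about random collections below hold with probability $1-o(1)$.

For the first term, draw $\lceil kb/\kappa\rceil$ independent members. Their weights come from $\nu_+$ in the yes case and from $\nu_-$ in the no case. In the yes case, the overlap computation of Theorem 4.2 with $\theta=0$ places all members within $\beta$ of the uniform distribution. In the no case, Lemma 4.4 with $\omega=\kappa$ and a union bound give $U_{k,0}\ge(1-\kappa)(1-4\kappa)$. By Lemma 4.3(ii), the views of a tester with at most $s_n$ samples differ by at most $2s_n/n=o(1)$ in total variation.

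For the second term, use the type weights and the number of members from the proof of Theorem 4.2. Let all members of a type equal one distribution, whose weights are drawn independently from $\nu_-$. The yes case has at most $k$ distinct members. In the no case, the argument for (5) with $\omega=\kappa$ gives $U_{k,0}\ge1-8\kappa$. A tester with at most $s'_M=\Theta(k/\log k)$ samples can be simulated from $s'_M$ draws of $p_w$. Its views in the two cases therefore differ by at most $2/M$. ∎
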